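# The Communication Cost of Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based estimators of mutual information (MI) process the samples of $X$ and $Y$ separately and then match the results. We determine how much matching is needed. Alice holds the $X$-parts and Bob the $Y$-parts of $N$ samples from an $s$-Hölder density on $[0,1]^{d_X+d_Y}$ that is bounded away from zero. They may exchange $B\le N$ bits in any number of rounds. We find the minimax mean squared error (MSE) for Shannon MI, up to logarithmic factors, for all $N$, $B$, $s$, $d_X$ and $d_Y$. It is attained by one message, built from an ensemble of pruned dependence graphs. Up to logarithms, the parametric MSE $1/B$ is possible exactly when $s\ge\min(d_X,d_Y)/4$ and $N\ge B^{(d_X+d_Y)/4s}$. The rate also has a term with no counterpart in centralized estimation. This term comes from triple collisions, and it can make Shannon MI polynomially more expensive than $\chi^2$ information.

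## 1. Introduction

Non-parametric estimation of MI has been studied mostly with all the data in one place. For smooth integral functionals of an $s$-smooth density in dimension $d$, the classical root-MSE rate is $N^{-1/2}+N^{-4s/(4s+d)}$, the same as for $\int p^2$ [2, 3]. Estimators of MI and divergences with parametric rates are given in [4, 5].

Noshad, Zeng and Hero [1] asked what such accuracy has to cost. Their estimator, EDGE, hashes the $X$ samples and the $Y$ samples separately and records the joint collisions in a bipartite *dependence graph*. They report the parametric rate in linear time for $d$ times differentiable densities.

This design separates the work on each variable from the work of bringing the two together. Reading the data takes linear time, but the second task might be much smaller. We measure it by the number of bits that must pass between the holder of $X$ and the holder of $Y$. Let $d_X\ge d_Y$ and $d=d_X+d_Y$. We prove that the optimal root-MSE with $N$ samples and $B\le N$ bits is, up to logarithmic factors,

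$$
\begin{aligned}
\rho(N,B)={}&B^{-\frac12}+B^{-\frac{4s}{4s+d_Y}}+N^{-\frac{4s}{4s+d}}\\
&+\min\Big\{(NB)^{-\frac{2s}{4s+d}},\,B^{-\frac{2s}{4s+d_Y}}\Big\}
+\min\Big\{(N^2B)^{-\frac{3s}{6s+2d}},\,B^{-\frac{3s}{6s+2d_Y}}\Big\}.
\end{aligned}\tag{1}
$$

In the same model with unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz [6] found the rate for estimating a correlation, and Liu [7] found the rate for estimating a Hölder density at a point. Andoni, Malkin and Nosatzki [8] gave protocols for testing independence on finite alphabets that trade samples for bits, with a lower bound for one-way protocols. Lower bounds for detecting or finding a joint collision appear in [9, 10]. We know of no earlier minimax rate for non-parametric MI in this model.

There are three contributions.

- We construct a one-way estimator that attains (1).
- We prove that no interactive protocol does better, even if both marginals are known to be uniform.
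- We show that under a communication budget the quadratic part of a smooth functional no longer determines its rate. The last term of (1) is caused by the third derivative of $t\log t$ and is absent for $\int p^2$.

Section 2 defines the problem. Sections 3 and 4 give the base and ensemble estimators. Section 5 gives the lower bound and its consequences. Proofs are in Appendices A–D.

## 2. Mutual Information

Let $p$ be a density on $[0,1]^{d_X}\times[0,1]^{d_Y}$ with marginals $p_X,p_Y$. By symmetry we take $d_X\ge d_Y\ge1$. The Shannon MI is

$$
I(p)=\int p\log p-\int p_X\log p_X-\int p_Y\log p_Y .
$$

Let $Z_a=(X_a,Y_a)$, $1\le a\le N$, be i.i.d. from $p$. Alice sees the $X_a$ and Bob sees the $Y_a$.

**Protocols.** A $B$-bit protocol uses public randomness and exchanges at most $B$ bits in total. Its output $\widehat I$ is a function of the transcript $\Pi$ and the public randomness. The number of rounds and the local computation are unrestricted.

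### 2.1. Dependence Graphs

At level $j$, each party hashes a point to the dyadic cube of side $2^{-j}$ that contains it. As in [1], these cubes are the vertices of a bipartite graph, and each sample lies on an edge. The numbers of Alice's vertices, Bob's vertices and possible edges are

$$
k(j)=2^{jd_X},\qquad l(j)=2^{jd_Y},\qquad K(j)=2^{jd}.
$$

We also use this notation for real $j$. Samples *collide* if they lie on the same edge. Alice can see which samples share one of her vertices, but not which of them collide.

## 3. The Base Estimator

### 3.1. Assumptions

Fix $s>0$ and $L>1$. Let $\mathcal P$ be the class of densities that satisfy the following.

**A1.** $1/L\le p\le L$ on $[0,1]^d$.

**A2.** The partial derivatives of $p$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

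Define

$$
\mathcal M(N,B)=\inf_{B\text{-bit protocols}}\ \sup_{p\in\mathcal P}\ \mathbb E\big(\widehat I-I(p)\big)^2 .
$$

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s,L,d_X,d_Y$.

### 3.2. Pruned Dependence Graphs

Let $P_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each level-$j$ cube. Put $D_0=P_1$ and $D_j=P_{j+1}-P_j$ for $j\ge1$. The kernel $\kappa_j(z,z')$ of $D_j$ vanishes unless $z$ and $z'$ share a level-$j$ cube. Scaling and Taylor's theorem give

$$
|\kappa_j|\lesssim K(j),\qquad \|D_jp\|_\infty\lesssim2^{-js},\qquad p=\sum_{j\ge0}D_jp. \tag{2}
$$

The base estimator targets a single integral

$$
\Theta=\int \alpha(z)\prod_{t=1}^mD_{j_t}p(z)\,dz,\qquad j_1\ge\dots\ge j_m,\qquad \sigma:=\sum_tj_t. \tag{3}
$$

Here $m\lesssim1$, and the function $\alpha$ is known to Bob and satisfies $|\alpha|\lesssim1$. Write $k_t,l_t,K_t$ for $k(j_t),l(j_t),K(j_t)$.

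For now, suppose that there are $m$ independent groups of $N$ samples and that Alice can send a sample exactly. The parameters are a dyadic volume $v\in\{1,2^{-d_X},2^{-2d_X},\dots\}$, integers $1\le M_t\le N$, and an integer $1\le r\le m$.

**Algorithm 1.**

1. Publicly choose a uniformly random dyadic cube $E\subset[0,1]^{d_X}$ of volume $v$. For each $t$, choose a uniformly random set $S_t$ of $M_t$ samples from group $t$. For $a\in S_t$, let $E_a$ be Alice's level-$j_t$ cube containing $X_a$.
2. Alice sends each sample that occurs in a tuple $(a_1,\dots,a_r)\in S_1\times\dots\times S_r$ with $E\cap E_{a_1}\cap\dots\cap E_{a_r}\ne\emptyset$. For $t>r$, she sends each $a\in S_t$ with $E\cap E_a\neq\emptyset$.
3. Bob computes
$$
\widehat\Theta=\frac1v\int_{E\times[0,1]^{d_Y}}\alpha\prod_t\widehat D_t,\qquad \widehat D_t(z)=\frac1{M_t}\sum_{a\in S_t}\kappa_{j_t}(z,Z_a).
$$

Bob can carry out step 3 because, once the product is expanded, every term containing an unsent sample is zero.

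### 3.3. Convergence Rate and Cost

**Theorem 3.1.** *Let $n_t=M_t\max(v,1/k_t)$. The expected number of samples sent in Algorithm 1 is*

$$
\lesssim n_1\prod_{t=2}^r\frac{M_t}{k_t}+\sum_{t>r}n_t. \tag{4}
$$

*The average of $R$ runs on the same data, with independent public randomness, is unbiased for $\Theta$ and has variance*

$$
\lesssim\frac1N\prod_{t\ge2}\Big(1+\frac{K_t}N\Big)+\frac1R\bigg[2^{-2s\sigma}+\sum_t\frac1{n_t}\prod_{t'>t}\Big(1+\frac{K_{t'}}{M_{t'}}\Big)\bigg]. \tag{5}
$$

### 3.4. Relation to Other Methods

Expanding a non-quadratic functional over several resolutions goes back to [3, 11]. Restricting to a random part of Alice's alphabet is used for testing in [8]. Giving fewer runs to smaller terms is the principle of multilevel Monte Carlo [12]. The additional device here is the pruning in step 2. With $r=2$ or $r=3$, Alice searches her own data for the rare pairs or triples that have a chance to collide.

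## 4. The Ensemble Estimator

Bob first builds a crude histogram from $B$ samples sent by Alice. A Taylor expansion around it replaces $p\log p$ by a polynomial $\sum_m\alpha_m(z)p(z)^m$ of bounded degree. By (2), the integral of this polynomial is a sum of terms (3).

The ensemble keeps the terms for which $2^{-s\sigma}$ is at least the target accuracy. It estimates each by Algorithm 1, with its own $v$, $M_t$, $r$ and $R$. Each party estimates its marginal entropy locally. Appendix B gives the parameters and proves the following.

**Theorem 4.1.** *For $2\le B\le N$,*

$$
\mathcal M(N,B)\lesssim\rho(N,B)^2\log^CB .
$$

*The protocol consists of one message from Alice, followed by Bob's announcement of the estimate. For estimating $\int p^2$, the same bound holds with the last term of (1) deleted.*

## 5. Optimal MSE Rates

**Theorem 5.1 (main result).** *For all $s>0$, $L>1$, $d_X\ge d_Y\ge1$ and $2\le B\le N$,*

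$$
\rho(N,B)^2\log^{-C}B\ \lesssim\ \mathcal M(N,B)\ \lesssim\ \rho(N,B)^2\log^CB .
$$

*The lower bound already holds on the densities in $\mathcal P$ with uniform marginals. For $B>N$, both bounds hold with $\rho(N,N)$ and $\log N$ in place of $\rho(N,B)$ and $\log B$.*

The lower bound rests on a statement about a graph with $k\ge l$ vertices on its two sides. Alice holds symbols $X_a=(i_a,u_a)\in[k]\times\{\pm1\}$ and Bob holds $Y_a=(j_a,v_a)\in[l]\times\{\pm1\}$, for $a\le n$. All symbols are independent and uniform. We call $i_a$ the row, $j_a$ the column, $c_a=(i_a,j_a)$ the cell, and $w_a=u_av_a$ the sign of sample $a$.

For weights $\gamma:[k]\times[l]\to[-1,1]$, the signed count of $m$-fold collisions is

$$
Q_m=\sum_{a_1,\dots,a_m\text{ distinct}}\gamma(c_{a_1})\,\mathbf 1\{c_{a_1}=\dots=c_{a_m}\}\,w_{a_1}\cdots w_{a_m}.
$$

Let $W_m$ be the supremum of $\mathbb E\big|\mathbb E[Q_m\mid\Pi]\big|$ over $n\le N$, weights $\gamma$, and deterministic $B$-bit protocols.

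**Theorem 5.2.** *Let $B\ge1$, $\lambda=\log(2Nk)$ and $\mu=(N+k)/(kl)$. With absolute constants:*

*(a) $W_1\lesssim\sqrt{\min(B,N)}$ and $W_2\lesssim N/\sqrt{kl}$.*

*(b) $W_2\lesssim\lambda\sqrt{B\mu}$.*

*(c) If $k\ge l^2$, then $W_3\lesssim\lambda^4\sqrt{B\mu^2}$.*

*(d) If $k=l\ge2$ and $\log k\le B\le k$, then $W_2\lesssim B\log^2k/\sqrt k$ for every $N$.*

Informally, $B$ samples chosen by Alice contain at most about $\min(B\mu,B^2/l)$ colliding pairs and $B\mu^2$ colliding triples. The theorem says that no protocol predicts the signed counts much better than by examining such samples.

The next two statements follow by comparing exponents in (1).

**Corollary 5.3 (parametric rate).** *Let $N=\lceil B^{\nu}\rceil$ with $\nu\ge1$. Then $\mathcal M(N,B)=B^{-1+o(1)}$ if and only if $s\ge d_Y/4$ and $\nu\ge d/(4s)$.*

So extra samples can remove the larger dimension from the communication cost, but not the smaller one.

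**Corollary 5.4 (Shannon versus $\chi^2$).** *Let $d\ge4d_Y+12s$, let the marginals be uniform, and let $\delta=N^{-4s/(4s+d)}$ be the centralized root-MSE rate. Up to logarithmic factors in accuracy and cost, estimating $I(p)$ to accuracy $\delta$ takes $\delta^{-2-2d_Y/(3s)}$ bits, and no fewer. For the $\chi^2$ information $\int p^2-1$, a budget of $\delta^{-2-d_Y/(2s)}$ bits suffices.*

For example, with $s=1$, $d_X=48$ and $d_Y=12$, these costs are $N^{5/8}$ and $N^{1/2}$.

## 6. Conclusion

We have determined the tradeoff between samples, bits and accuracy for the MI of a smooth density, up to logarithmic factors. Collision statistics on pruned dependence graphs attain it, and interaction does not improve any exponent. The estimator uses $s$ and $L$. The exact logarithmic factors, adaptation to $s$, and densities that approach zero remain open.

## A. Variance Proof

**Proof of Theorem 3.1.** For $a\in S_t$, the cube $E_a$ meets $E$ with probability $\lesssim\max(v,1/k_t)$. In a tuple from step 2, each $X_{a_t}$ must lie in the level-$j_t$ ancestor of $E_{a_1}$, which has probability $\lesssim1/k_t$. This gives (4).

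Unbiasedness follows from the independence of the groups. Fix $E$, and write $E'=E\times[0,1]^{d_Y}$ and $\bar D_t=D_{j_t}p$. We have

$$
\alpha\prod_t\widehat D_t=\alpha\prod_t\bar D_t+\sum_t\psi_t\,(\widehat D_t-\bar D_t),\qquad \psi_t=\alpha\prod_{t'<t}\bar D_{t'}\prod_{t'>t}\widehat D_{t'} .
$$

The first term contributes $O(2^{-s\sigma})$ to $\widehat\Theta$. The function $\psi_t$ is independent of group $t$, and (2) gives $\mathbb E\psi_t(z)^2\lesssim\prod_{t'>t}(1+K_{t'}/M_{t'})$. Cauchy–Schwarz on each level-$j_t$ cube gives

$$
\|D_{j_t}(\psi_t\mathbf 1_{E'})\|_2^2\lesssim\min(1,vk_t)\,\|\psi_t\mathbf 1_{E'}\|_2^2 .
$$

Hence the contribution of the $t$-th term has second moment

$$
\lesssim\frac{\mathbb E\|D_{j_t}(\psi_t\mathbf 1_{E'})\|_2^2}{v^2M_t}\lesssim\frac1{n_t}\prod_{t'>t}\Big(1+\frac{K_{t'}}{M_{t'}}\Big).
$$

So $\mathbb E\widehat\Theta^2$ is at most a constant times the bracket in (5).

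Given the data, the runs are i.i.d. Their conditional mean is the *complete statistic*, meaning $\widehat\Theta$ with $v=1$ and all $M_t=N$. The same calculation bounds its variance by the first term of (5). The law of total variance finishes the proof. ∎

## B. Ensemble Proof

Let $\delta$ be the largest of the five terms of (1). Write $\delta=2^{-sJ}$ and $G=B\delta^2$. Then $0<J\lesssim\log B$. The inequalities saying that $\delta$ is at least each of the five terms are, in order,

$$
G\ge1,\qquad l(J/2)\le G^22^{2sJ},\qquad K(J/2)\le N^2\delta^2, \tag{6}
$$

$$
\min\Big\{\frac{K(J/2)}N,\ l(J/2)\Big\}\le G,\qquad \min\Big\{\frac{K(2J/3)}{N^2},\ l(2J/3)\Big\}\le G. \tag{7}
$$

**Lemma B.1.** *If $\sigma\le J$, then $\Theta$ can be estimated with MSE $O(\delta^2)$ while Alice sends $O(B)$ samples in expectation. If $m\le2$, the second inequality of (7) is not needed.*

**Proof.** Throughout, omit expressions that involve an index larger than $m$. The ordering of the levels gives $j_2\le J/2$ and $j_2+j_3\le2J/3$. For $t\ge4$ it gives $j_t\le J/4$, $j_2+j_t\le J/2$ and $j_2+j_3+j_t\le3J/4$. Since $K(J/4)\le N$,

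$$
K_2\le N^2,\quad K_2K_3\le N^3,\qquad K_t\le\min\Big\{N,\frac{N^2}{K_2},\frac{N^3}{K_2K_3}\Big\}\quad(t\ge4). \tag{8}
$$

The first term of (5) is $\lesssim N^{-1}+K(J/2)N^{-2}+K(J/2)K(J/6)N^{-3}\lesssim\delta^2$.

We choose $r\le3$ below. Given $r$, put $\pi=\prod_{t=2}^r\min(1,N/k_t)$. By (8), $\pi N\ge1$, and $\pi N\ge K_t$ for $t\ge4$. Let $v$ be the largest dyadic volume not exceeding $\min\{1,G2^{2s\sigma}/(\pi N)\}$, and let $n=v\pi N$. Then $1\lesssim n\le G2^{2s\sigma}\le B$. Take $R=\lceil B/n\rceil$ and

$$
M_t=\begin{cases}\lceil N\min(1,vk_1)\rceil,&t=1,\\ \min(N,k_t),&2\le t\le r,\\ \lceil\pi N\min(1,vk_t)\rceil,&t>r.\end{cases}
$$

Then $n_1\asymp n/\pi$, and $n_t\asymp n$ for $t>r$. By (4), one run sends $O(n)$ samples in expectation, so all runs together send $O(B)$. Also $2^{-2s\sigma}/R\le G/B=\delta^2$. By (5), it remains to show that

$$
\Gamma_t:=\frac n{n_t}\prod_{t'>t}\Big(1+\frac{K_{t'}}{M_{t'}}\Big)\lesssim G\qquad\text{for all }t.
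$$

If $vk_t<1$, then $v<1$ and $n\asymp G2^{2s\sigma}$. Therefore

$$
\frac{K_t}{M_t}\lesssim\frac{K_t}{\pi N}+\frac{l_t}{G2^{2s\sigma}}\qquad(t>r). \tag{9}
$$

*Case 1: $K(J/2)\le NG$.* Take $r=1$, and let $t\ge2$. By (6) and $2j_t\le\sigma$,

$$
l_t=l(J/2)^{2j_t/J}\le G^{4j_t/J}2^{2s\sigma}.
$$

Interpolating between $K(J/4)\le N$ and $K(J/2)\le NG$ gives $K_t/N\le G^{(4j_t/J-1)_+}$. So $1+K_t/M_t\lesssim G^{(4j_t/J-1)_+}$. These exponents vanish for $t\ge4$. Their sum is at most $1$, because $j_2\le J/2$ and $j_2+j_3\le2J/3$. Hence every $\Gamma_t\lesssim G$.

*Case 2: $l(J/2)\le G$.* The last term of (9) is now at most $1$, so $K_t/M_t\lesssim1$ for $t\ge4$. Use the first of the following rules that applies.

(i) If $m\ge3$ and $K_2K_3>N^2G$, take $r=3$. By (7), $l_2l_3\le G$. Hence $k_2k_3>N^2$, $k_2>N$ and $\pi=NM_3/(k_2k_3)$. Using $n_t\ge vM_t$,

$$
\Gamma_1\lesssim\pi\frac{K_2}N\frac{K_3}{M_3}=l_2l_3,\qquad \Gamma_2\lesssim\pi\frac{K_3}{M_3}\le l_3,\qquad \Gamma_3\lesssim\frac{\pi N}{M_3}\le1 .
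$$

The remaining $\Gamma_t$ are $O(1)$.

(ii) If $m\ge2$ and $K_2>NG$, take $r=2$. Since $l_2\le G$, we have $k_2>N$ and $\pi=N/k_2$. Then

$$
\Gamma_1,\Gamma_2\lesssim l_2\Big(1+\frac{k_2K_3}{N^2}\Big)=l_2+\frac{K_2K_3}{N^2}\le2G .
$$

The remaining $\Gamma_t$ are $O(1)$.

(iii) Otherwise take $r=1$. Then $\Gamma_t\lesssim(1+K_2/N)(1+K_3/N)\lesssim G$. ∎

**Proof of Theorem 4.1.** We may assume that $B$ is large. Put $C_0=\lceil1+d/s\rceil$. When $N\ge B^{C_0}$, the last three terms of (1) are at most $B^{-1/2}$. By discarding samples we may therefore assume $N\le B^{C_0}$. We first allow $O(N)$ samples and $O(B\log^CB)$ bits, and aim for success probability $3/4$.

*Polynomial approximation.* Alice sends $B$ samples that are used for nothing else. Bob forms a histogram $\tilde p$ with $\lceil B^{1/(2d)}\rceil$ bins per axis and clips it to $[1/L,L]$. By A2 and Chernoff's bound, $\|\tilde p-p\|_\infty\lesssim B^{-c}$ with probability $1-o(1)$. On this event, expanding $t\log t$ around $\tilde p(z)$ to a fixed order $m_0\ge1/(2c)$ gives

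$$
\int p\log p=\sum_{m=0}^{m_0}\int\alpha_mp^m+O(B^{-1/2}),
$$

where the $\alpha_m$ are bounded and known to Bob.

*The ensemble.* Expand each $p^m$ by (2). The terms with $\sigma>J$ sum to $O((1+J)^{m_0}\delta)$. There are $O((1+J)^{m_0})$ other terms, and we apply Lemma B.1 to each. By the triangle inequality, their total root-MSE is $O(\delta\log^CB)$.

*Marginal entropies.* The marginals satisfy A1 and A2 in lower dimension. Each party applies the same expansion to its own data, using complete statistics. Their variances are bounded by the first term of (5), hence by $O(\delta^2)$. Alice sends her result, clipped to a bounded range and rounded to precision $1/B$.

*Finite precision.* Before the protocol starts, Alice replaces each $X_a$ by a uniform point in its dyadic cube of side $2^{-\lceil C\log N\rceil}$, using a public random offset. For large $C$, this changes the law of the whole data set by $o(1)$ in total variation. A sample and its index now cost $O(\log B)$ bits.

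*Worst-case cost.* Abort if the length exceeds $100$ times the bound on its expectation. By Markov's inequality, the error is $O(\delta\log^CB)$ with probability at least $3/4$. Repeat $O(\log B)$ times on fresh samples. Bob announces the median, clipped to $[0,3\log L]$ and rounded to precision $1/B$. It fails with probability at most $1/B$, so its MSE is $O(\delta^2\log^CB)$.

This uses $O(N\log B)$ samples and $O(B\log^CB)$ bits. Dividing $N$ and $B$ by these logarithmic factors changes $\rho$ only by a logarithmic factor, which proves the bound. For $\int p^2$, only $m=2$ occurs, so $\delta$ may be taken to be the largest of the first four terms of (1). ∎

## C. Collision Proof

Given the transcript of a deterministic protocol, independent uniform inputs are uniform on a rectangle. In particular, Alice's and Bob's inputs remain independent.

### C.1. Linear Statistics

Conditioning in opposite orders, as in the next proof, is used in [6]. The identity $\mathbb E(f-1)(f'-1)=0$ below is a form of the cut-and-paste property [13]. Liu [7] proves a related bound for a pair of biased bits.

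Let $X_a\in\mathcal X$ and $Y_a\in\mathcal Y$ be independent and uniform on finite sets. Let $\mathbb E_x,\mathbb E_y$ denote uniform averages. For a deterministic protocol, define

$$
f_a(x)=|\mathcal X|\,\mathbb P(X_a=x\mid\Pi,X_{<a}),\qquad
\beta(x)=\sum_a\Big(\frac{f_a(x)-1}{f_a(x)+1}\Big)^2\Big(\mathbf 1\{X_a=x\}+\frac1{|\mathcal X|}\Big).
$$

**Lemma C.1.** *Let $g:\mathcal X\times\mathcal Y\to\mathbb R$ satisfy $\mathbb E_xg=\mathbb E_yg=0$. Put $\eta(x)=\mathbb E_yg^2$ and $\eta'(y)=\mathbb E_xg^2$. Let $T=\sum_a\epsilon_ag(X_a,Y_a)$ for fixed signs $\epsilon_a$, and let $H(\Pi)$ be the entropy of the transcript. Then $\sum_x\mathbb E\beta(x)\lesssim H(\Pi)$ and*

$$
\mathbb E\big(\mathbb E[T\mid\Pi]\big)^2\lesssim H(\Pi)\max\eta'+\sum_x\eta(x)\,\mathbb E\beta(x)\lesssim H(\Pi)(\max\eta+\max\eta'). \tag{10}
$$

**Proof.** Let $p_a$ be the law of $X_a$ given $(\Pi,X_{<a})$. Let $q_a$ be the law of $Y_a$ given $(\Pi,Y_{>a})$, and put $f'_a=|\mathcal Y|q_a$. Given $(\Pi,X_{<a},Y_{>a})$, the pair $(X_a,Y_a)$ has law $p_a\otimes q_a$. Writing a law as an argument of $g$ to denote averaging, put

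$$
V_a=g(X_a,Y_a)-g(p_a,Y_a)-g(X_a,q_a)+g(p_a,q_a).
$$

This has conditional mean zero given $(\Pi,X_{<a},Y)$, and also given $(\Pi,X,Y_{>a})$. So $V_a$ is orthogonal to every function of $\Pi$, and to $V_b$ and $g(X_b,Y_b)$ for $b\ne a$. Moreover $\mathbb E[V_ag(X_a,Y_a)]=\mathbb EV_a^2$. Bessel's inequality gives

$$
\mathbb E\big(\mathbb E[T\mid\Pi]\big)^2\le\sum_a\mathbb E\big[g(X_a,Y_a)^2-V_a^2\big]\le\sum_a\mathbb E\big[g(p_a,Y_a)^2+g(X_a,q_a)^2\big]. \tag{11}
$$

Fix $a$, and abbreviate $f=f_a(x)$ and $f'=f'_a(y)$. Let $\chi(t)=(t-1)^2/(t+1)$ and $\tau_a=\mathbb E_x\chi(f)+\mathbb E_y\chi(f')$, so that $\tau_a\le4$. We have $g(x,q_a)=\mathbb E_y[g\,(f'-1)]$, and similarly for $g(p_a,y)$. By Cauchy–Schwarz, the $a$-th term on the right of (11) is at most

$$
\mathbb E\big[\tau_a\,\mathbb E_{x,y}\,g^2(f+1)(f'+1)\big].
$$

Since $t\le3+\chi(t)$,

$$
(f+1)(f'+1)\le12+2\chi(f)+2\chi(f')+[(f-1)(f'-1)]_+ .
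$$

For fixed $x,y$ we have $\mathbb Ef=\mathbb Ef'=\mathbb Eff'=1$. So the positive and negative parts of $(f-1)(f'-1)$ have the same mean. The negative part is at most $2\chi(f)+2\chi(f')$. Indeed, suppose $f<1<f'$. If $f'\le3$, use the AM–GM inequality, and if $f'>3$, use $f'-1\le2\chi(f')$.

The $a$-th term is therefore

$$
\lesssim(\mathbb E_{x,y}g^2)\,\mathbb E\tau_a+\mathbb E\,\mathbb E_x[\eta\,\chi(f)]+\mathbb E\,\mathbb E_y[\eta'\chi(f')].
$$

Now $\chi(t)\le2(t\log t-t+1)$, so the chain rule for entropy gives $\sum_a\mathbb E\tau_a\lesssim H(\Pi)$. Finally, $\mathbb E\beta(x)=\sum_a\mathbb E\chi(f_a(x))/|\mathcal X|$ and $\mathbb E_{x,y}g^2\le\max\eta'$. Summing over $a$ proves both claims. ∎

We now return to the setting of Theorem 5.2.

**Lemma C.2.** *Let $\mathcal T$ be a fixed set of cells that occupies at most a fraction $\eta$ of every row and every column. The expected number of samples that lie in $\mathcal T$ and have both symbols determined by $\Pi$ is $O(\eta H(\Pi))$.*

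**Proof.** Apply (10) to $g=\mathbf 1_{\mathcal T}(c)\,w$ and average over random signs $\epsilon_a$. This gives $\sum_a\mathbb E(\mathbb E[g(X_a,Y_a)\mid\Pi])^2\lesssim\eta H(\Pi)$. Each sample in question contributes $1$. ∎

### C.2. Proof of Theorem 5.2(a)–(c)

Part (a) follows from (10) and the bounds $\mathbb EQ_1^2\le N$ and $\mathbb EQ_2^2\le2N^2/(kl)$.

For $m=2,3$, give each index an independent uniform color in $[m]$. Let $n_t(c)$ be the number of samples of color $t$ in cell $c$, and let $H_t(c)$ be the sum of their signs. Then $Q_m$ is $m^m$ times the average over colorings of

$$
T=\sum_c\gamma(c)\prod_{t=1}^mH_t(c).
$$

It suffices to bound $\mathbb E|\mathbb E[T\mid\Pi]|$ for a fixed coloring. By the Chernoff and Hoeffding bounds, the following hold except with probability $(2Nk)^{-10}$:

- Every row has $O(\lambda l\mu)$ samples, and every column has $O(\lambda k\mu)$.
- Every cell has $O(\lambda(1+N/(kl)))$ samples.
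- $H_t(c)^2\lesssim\lambda n_t(c)$ for all $t$ and $c$.

Since $|T|\le N^3$, events of this probability are negligible. Let $\mathcal E$ be the event that these bounds hold for the samples with colors below $m$. We also condition on those samples, which can only increase $\mathbb E|\mathbb E[T\mid\Pi]|$. Then $\Pi$ is a protocol on the samples of color $m$, and Lemma C.1 applies with $g=\gamma(c)\,w\prod_{t<m}H_t(c)$.

For $m=2$, on $\mathcal E$ we have $\eta,\eta'\lesssim\lambda^2\mu$. This proves (b).

Let $m=3$. If $N\ge kl$, then $g^2\lesssim\lambda^4\mu^2$ on $\mathcal E$, and (c) follows. So assume $N<kl$. Let $\mathcal T$ be the set of cells occupied by color 1, and call a color-2 sample in $\mathcal T$ a *hit*. On $\mathcal E$ we have $g^2\lesssim\lambda^4$, and $g$ vanishes on cells without a hit.

Let $\mathcal E_1\supset\mathcal E$ be the event that $\mathcal T$ occupies a fraction $O(\lambda\mu)$ of every row and column. Given color-1 samples in $\mathcal E_1$, the number of hits in a column is binomial with mean $O(\lambda\mu N/l)=O(\lambda k\mu^2)$. We have $k\mu^2\ge k/l^2\ge1$. At negligible cost, we may thus add to $\mathcal E$ the requirement that every column has $O(\lambda k\mu^2)$ hits. Then $\eta'\lesssim\lambda^5\mu^2$.

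Let $h(i)$ be the number of hits in row $i$, and put $\beta(i)=\beta(i,1)+\beta(i,-1)$. By (10),

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathbb E[T\mid\Pi,\text{colors }1,2]^2\Big]\lesssim\lambda^5B\mu^2+\frac{\lambda^4}l\,\mathbb E\Big[\mathbf 1_{\mathcal E_1}\sum_ih(i)\beta(i)\Big]. \tag{12}
$$

We must show that $\beta$ cannot concentrate on the rows with hits. The point is that Alice can compute $\beta$. By the rectangle property, the conditional laws that define it depend only on $\Pi$ and her own input. Also $\beta(i)\le n(i)+N/k$, where $n(i)$ counts the samples of all colors in row $i$.

Extend the protocol as follows. Alice selects each row $i$ with probability $\beta(i)/(n(i)+N/k)$. She announces the indices and symbols of all color-2 samples in the selected rows, and Bob replies with his symbols for them. Since $\sum_i\mathbb E\beta(i)\lesssim B$, the extended protocol has expected length $O(\lambda B)$.

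Fix the coins and the samples of colors 1 and 3, and apply Lemma C.2 to color 2. The entropy of a transcript is at most its expected length, so averaging gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E_1}\sum_i\frac{h(i)\beta(i)}{n(i)+N/k}\Big]\lesssim\lambda^2B\mu .
$$

All denominators are $O(\lambda l\mu)$ outside a negligible event, and $\sum_ih(i)\beta(i)\le2N^2$ always. So the last expectation in (12) is $O(\lambda^3Bl\mu^2)$, and (12) is $O(\lambda^7B\mu^2)$. This proves (c). ∎

### C.3. Spread Sets

Let $\Omega=[k]\times\{\pm1\}$ with $k\ge2$. Call $\mathcal A\subset\Omega^n$ *spread* if a uniform $X\in\mathcal A$ satisfies

$$
\mathbb P(X_T=x)\le(30/|\Omega|)^{|T|}\quad\text{for all }T\subset[n],\ x\in\Omega^T .
$$

Refining protocols into such sets is standard in lifting [14] and was applied to collisions in [10]. Inequality (14) below is a level inequality of the kind proved in [15] and used for communication in [16]. We also need the stronger diagonal bound (15).

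We use the following cited estimate. Let $P(u)=\sum_aT_au_{a_1}\cdots u_{a_r}$, where $r\le4$, the sum is over tuples of distinct indices, and the $u_a$ are independent uniform signs. For $q\ge2$,

$$
\|P\|_q\lesssim q^{(r-1)/2}\|T\|+q^{r/2}\|T\|_{\rm inj}\lesssim q^{r/2}\|T\|. \tag{13}
$$

Here $\|\cdot\|$ is the Euclidean norm of an array, and $\|T\|_{\rm inj}$ is the maximum of the multilinear form $T$ on unit vectors. Indeed, Latała [17, Theorem 1] bounds the $q$-norm of the decoupled Gaussian chaos by $C\sum_{\mathcal Q}q^{|\mathcal Q|/2}\|T\|_{\mathcal Q}$, summed over partitions $\mathcal Q$ of $[r]$. Each partition norm is at most $\|T\|$, and the finest partition gives $\|T\|_{\rm inj}$. Jensen's inequality and decoupling [18] transfer the bound to $P$.

For $X$ uniform on $\mathcal A$, rows $x\in[k]^r$, and distinct indices $a_1,\dots,a_r$, put

$$
F^x_a=\mathbb E\prod_{e=1}^r\mathbf 1\{i_{a_e}=x_e\}\,u_{a_e}.
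$$

For $(r,t)\in\{(2,1),(3,1),(4,2)\}$ and $y\in[k]^t$, let $F[y]$ be the subarray with $x_{2e-1}=x_{2e}=y_e$ for $e\le t$. When $r=3$, the row $x_3$ is unrestricted.

**Lemma C.3.** *Let $\mathcal A$ be spread, with density at least $e^{-D}$ in $\Omega^n$, where $D\ge1$. For $r\le4$,*

$$
\sum_x\|F^x\|^2\lesssim(D/k)^r. \tag{14}
$$

*If also $D\le20k$, then for the three pairs $(r,t)$ above,*

$$
\sum_y\|F[y]\|\lesssim\Lambda\log^{r/2}k,\qquad\text{where }\Lambda^2=D^{r-t/2}k^{t-r}. \tag{15}
$$

**Proof.** Given the vector of rows $\mathbf i$, the signs are uniform on a subset of the cube. Write its density as $e^{-D_{\mathbf i}}$. The probability of $\mathbf i$ is at most $k^{-n}e^{D-D_{\mathbf i}}$, so $\mathbb P(D_{\mathbf i}>D+z)\le e^{-z}$. By Hölder's inequality, for any function $P$ of the signs,

$$
\mathbb E\big[|P|\mid\mathbf i\big]\le e^{D_{\mathbf i}/q}\|P\|_q. \tag{16}
$$

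Let $\hat f(a)=\mathbb E[u_{a_1}\cdots u_{a_r}\mid\mathbf i]$. Fix $b$ of the $r$ indices, and consider the polynomial in the other signs with coefficients $\hat f(a)$. Applying (13) and (16) to it with $q=2+D_{\mathbf i}$ shows that the sum of $\hat f(a)^2$ over the other indices is $O((1+D_{\mathbf i})^{r-b})$.

Write $\tau=(a,x)$, and let $E_\tau$ be the event that the indices $a$ have the rows $x$. By spreadness, prescribing the rows of any $b$ indices has probability at most $(30/k)^b$. Let $\mathcal G=\{D_{\mathbf i}\le2D\}$ and $\tilde F_\tau=\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{E_\tau}\hat f(a)]$. By Cauchy–Schwarz,

$$
\tilde F_\tau^2\lesssim k^{-r}\,\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{E_\tau}\hat f(a)^2].
$$

Fix the index and row in $b$ positions, and sum over the indices and rows in the others. This gives

$$
\sum\tilde F_\tau^2\lesssim k^{-r-b}D^{r-b}. \tag{17}
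$$

In the same way, $\|F-\tilde F\|^2\lesssim k^{-r}\,\mathbb E[(1+D_{\mathbf i})^r;\mathcal G^c]\lesssim k^{-r}$. Together with (17) for $b=0$, this proves (14). It also gives $\sum_y\|F[y]-\tilde F[y]\|\lesssim k^{(t-r)/2}\le\Lambda$.

Set $\nu=\Lambda k^{-t}$ and $\phi[y]=\tilde F[y]/\max(\|\tilde F[y]\|,\nu)$. Then

$$
\sum_y\|\tilde F[y]\|\le\Lambda+\sum_y\langle\phi[y],\tilde F[y]\rangle=\Lambda+\mathbb E[\mathbf 1_{\mathcal G}P_{\mathbf i}(u)], \tag{18}
$$

where $P_{\mathbf i}(u)=\sum_\tau\phi_\tau\mathbf 1_{E_\tau}u_{a_1}\cdots u_{a_r}$. Let $T$ be its coefficient array. Let $Z_y$ be the sum of $\phi_\tau^2\mathbf 1_{E_\tau}$ over the entries of $\phi[y]$. Then $\mathbb E\|T\|^2=\sum_y\mathbb EZ_y\lesssim k^{t-r}$.

We also have $\|T\|_{\rm inj}^2\le\max_yZ_y$. To see this, take unit vectors $z_1,\dots,z_r$. Block $y$ contributes at most $Z_y^{1/2}\prod_{e\le t}\|z_{2e-1}^{y_e}\|\,\|z_{2e}^{y_e}\|$, where $z^{i}$ is the restriction of $z$ to the indices in row $i$. Now sum over $y$ using Cauchy–Schwarz.

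To bound $\mathbb EZ_y^q$ for an integer $q$, expand the power. An intersection $E_{\tau_1}\cap\dots\cap E_{\tau_q}$ is empty if it assigns two rows to one index. Otherwise its probability is at most $30/k$ raised to the number of distinct indices.

Sum over $\tau_q$, then $\tau_{q-1}$, and so on. At each stage there are at most $(1+4q)^r$ ways to say which positions reuse which earlier indices, and a reused index has its row fixed. If $b$ positions are reused, then (17) and $\|\phi[y]\|\le1$ bound the remaining sum by a constant times

$$
k^{b-r}\min\{1,\ k^{-r-b}D^{r-b}\nu^{-2}\}\lesssim k^{t-r}D^{-t/2}.
$$

For $b<t$, this uses the first entry of the minimum and $D\le20k$. For $b\ge t$, it uses the second. Hence $\|Z_y\|_q\lesssim q^rk^{t-r}D^{-t/2}$. Taking $q=\lceil\log k\rceil$ gives

$$
\mathbb E\max_yZ_y\lesssim k^{t-r}D^{-t/2}\log^rk .
$$

Finally, (13) and (16) with $q=2D$ bound the expectation in (18) by a constant times

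$$
D^{(r-1)/2}k^{(t-r)/2}+D^{r/2-t/4}k^{(t-r)/2}\log^{r/2}k .
$$

Since $t\le2$, this is $O(\Lambda\log^{r/2}k)$. ∎

### C.4. Proof of Theorem 5.2(d)

**Step 1: refining the protocol.** Each party maintains a set of indices, $S_A$ or $S_B$, at which its symbols have been announced. Let $\mathcal A\subset\Omega^{S_A^c}$ and $\mathcal B\subset\Omega^{S_B^c}$ be the sets of remaining inputs consistent with the transcript. Let $\alpha,\alpha'$ be their densities. The parties alternate turns. Alice's turn is as follows, and Bob's is symmetric.

1. She announces $X_a$ for all $a\in S_B\setminus S_A$ and adds these indices to $S_A$.
2. She sends the next bit of $\Pi$, if it is hers to send.
3. While $\mathcal A$ is not spread, she takes the first violating pair $(T,x)$ and says whether $X_T=x$. If so, she adds $T$ to $S_A$.

They stop after a turn at which $\Pi$ is complete and $S_A=S_B=:S$. The process is finite, and both sets are spread after every turn. Call the final transcript a *leaf*. It suffices to bound $\mathbb E|\mathbb E[Q_2\mid\text{leaf}]|$.

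If $b$ bits of $\Pi$ have been sent, consider $e^{|S_A\cup S_B|}(\alpha\alpha')^{-1/2}2^{-b/2}$. The three operations multiply its conditional mean by at most

$$
\sum_x\sqrt{\frac{\mathbb P(X_T=x)}{|\Omega|^{|T|}}},\qquad\frac{\sqrt q+\sqrt{1-q}}{\sqrt2},\qquad\sqrt{1-q}+q\Big(\frac e{\sqrt{30}}\Big)^{|T|},
$$

respectively. Here $T$ is the set announced or queried, and $q$ is the probability of the bit $1$ or the answer "yes". Each factor is at most $1$, the last because $e/\sqrt{30}<1/2$. Hence $\Delta:=|S|+\log(1/(\alpha\alpha'))$ satisfies $\mathbb Ee^{\Delta/2}\le2^{B/2}$.

Put $D=20B$, and call a leaf *good* if $\Delta\le D$. Since $B\ge\log k$,

$$
\mathbb E[\Delta^4;\Delta>D]\lesssim e^{-D/4}2^{B/2}\le k^{-4}. \tag{19}
$$

**Step 2: collisions within $S$.** Each index of $S$ has its second symbol announced in operation 1. Rank the indices by that time, breaking ties by index. For fixed ranks $t_1<\dots<t_q$, the probability that all of them exist and share a cell is at most $(900/k)^{q-1}$.

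Indeed, suppose that an announcement completes $q'\ge1$ of the ranks $t_2,\dots,t_q$. The speaker's vertices at those ranks must equal the speaker's vertex at rank $t_1$. This event has probability $k^{-q'}$ under the uniform law and involves at most $2q'$ unannounced coordinates. The speaker's set is spread, so its conditional probability is at most $(900/k)^{q'}$. Multiplying over successive announcements proves the claim.

Let $n_c$ count the indices of $S$ in cell $c$, and let $\Xi=\sum_{c:\,n_c\ge2}n_c^4$. Sum the claim over ranks at most $D$, for $q=2,3,4$. With $B\le k$ and (19), this gives

$$
\mathbb E\,\Xi\lesssim B^2/k. \tag{20}
$$

**Step 3: the other indices.** Write $\xi_{ab}=\gamma(c_a)\mathbf 1\{c_a=c_b\}w_aw_b$. For a function $g$ on cells, define the following conditional expectations on a leaf. All sums run over distinct indices outside $S$.

$$
\begin{gathered}
L_1(g)=\mathbb E\sum g(c_a)w_a,\qquad L_2(g)=\mathbb E\sum g(c_a)w_a\,g(c_b)w_b,\qquad L_3(g)=\mathbb E\sum\xi_{ab}\,g(c_{a'})w_{a'},\\
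R_2=\mathbb E\sum\xi_{ab},\qquad R_4=\mathbb E\sum\xi_{ab}\xi_{a'b'} .
\end{gathered}
$$

Let $F$ and $F'$ be the arrays of Lemma C.3 for $\mathcal A$ and $\mathcal B$. By independence on the leaf,

$$
L_1(g)=\sum_{x,y}g(x,y)\langle F^x,F'^y\rangle,\qquad R_2=\sum_{x,y}\gamma(x,y)\langle F^{(x,x)},F'^{(y,y)}\rangle,
$$

and the other three factor in the same way. Bound each $\gamma$ by $1$, and apply Cauchy–Schwarz to each $g$.

Put $\zeta=B\log^2k/\sqrt k$, and note that $D^{3/2}/k\lesssim B/\sqrt k$. On a good leaf, (14) and (15) give

$$
\begin{gathered}
|L_1(g)|\lesssim\frac{B\|g\|}k\le\frac{B}{\sqrt k}\cdot\frac{\|g\|}{\sqrt B},\qquad|L_2(g)|\lesssim\frac{\zeta^2\|g\|^2}B,\qquad|L_3(g)|\lesssim\frac{\zeta^2\|g\|}{\sqrt B},\\
|R_2|\lesssim\zeta,\qquad|R_4|\lesssim\zeta^2 .
\end{gathered}\tag{21}
$$

**Step 4: cancellation within $S$.** For $a\in S$, let $g_a$ equal $\gamma(c_a)w_a$ on the cell $c_a$ and zero elsewhere. Put

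$$
A=\sum_{a\ne b\in S}\xi_{ab},\qquad g=\sum_{a\in S}g_a,\qquad g'=\sum_{a\ne b\in S}\xi_{ab}\,g_a .
$$

Then $\|g\|^2\le|S|+\Xi$ and $\|g'\|^2\le\Xi$. So $\mathbb E\|g\|^2\lesssim B$ and $\mathbb E\|g'\|\lesssim B/\sqrt k$. We have

$$
\mathbb E[Q_2\mid\text{leaf}]=A+2L_1(g)+R_2. \tag{22}
$$

To bound $A$, let $Q'=\sum\xi_{ab}\xi_{a'b'}$, summed over all quadruples of distinct indices. It has mean zero. Let $A'$ be the part with all four indices in $S$, so that $|A'-A^2|\le\Xi$. Sorting the quadruples by which indices lie in $S$ gives

$$
\begin{aligned}
\mathbb E[Q'\mid\text{leaf}]={}&A'+4AL_1(g)-8L_1(g')+2AR_2\\
&+4L_2(g)-4\sum_{a\in S}L_2(g_a)+4L_3(g)+R_4 .
\end{aligned}\tag{23}
$$

On a leaf that is not good, use (14) with $\Delta$ in place of $D$, together with $\|\gamma\|\le k$. Every term in (22) and (23) is then $O(\Delta^4)$. By (19), these leaves contribute $O(k^{-4})$.

Let $A_0$ equal $A$ on good leaves and zero elsewhere. Take expectations in (23), and use (20), (21) and Cauchy–Schwarz. This gives

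$$
\mathbb EA_0^2\lesssim\zeta^2+\zeta\,(\mathbb EA_0^2)^{1/2},
$$

so $\mathbb EA_0^2\lesssim\zeta^2$. By (22), $W_2\lesssim\zeta$. ∎

## D. Proof of the Optimal Rates

By Theorem 4.1, only the lower bound in Theorem 5.1 remains. We bound low-order derivatives of an acceptance probability, in the spirit of [19].

**Hard densities.** Fix smooth functions $\varphi_X,\varphi_Y$, compactly supported in the open unit cubes, with $|\varphi|\le1$, $\int\varphi=0$ and $\int\varphi^3\ne0$. For an integer $M$, divide the two domains into $k=M^{d_X}$ and $l=M^{d_Y}$ equal cubes. Let $\varphi_{X,i}$ and $\varphi_{Y,j}$ be the copies of these functions on the cubes, with unchanged heights. Put $\theta=c_0M^{-s}$. For $h\in[-\theta,\theta]^{k\times l}$, let

$$
p_h(x,y)=1+\sum_{i,j}h(i,j)\,\varphi_{X,i}(x)\varphi_{Y,j}(y).
$$

For a small constant $c_0\le1/2$, this density lies in $\mathcal P$. Its marginals are uniform, and

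$$
I(p_h)=\frac1{kl}\sum_c\Phi(h(c)),\qquad\Phi(z)=\int(1+z\varphi_X\varphi_Y)\log(1+z\varphi_X\varphi_Y).
$$

We have $\Phi(0)=\Phi'(0)=0$, $\Phi''(0)>0$ and $\Phi'''(0)=-\int\varphi_X^3\int\varphi_Y^3\neq0$. Decrease $c_0$ so that $\Phi''$ and $\Phi'''$ are bounded away from zero on $[-c_0,c_0]$.

Let $\mathsf P_h$ give probability $(1+h(i,j)uv)/(4kl)$ to the pair of symbols $(i,u),(j,v)$. From $(i,u)$, Alice draws a point of cube $i$ with density proportional to $1+u\varphi_{X,i}$, and Bob does likewise. The resulting pair has density $p_h$. So any protocol for $p_h$ can be run on samples from $\mathsf P_h$ at the same cost.

**Derivatives.** Let $\mathrm{acc}(h)$ be the probability that a given $B$-bit protocol accepts $N$ samples from $\mathsf P_h$. For $m\le3$ and $|\gamma|\le1$,

$$
\Big|\sum_c\gamma(c)\,\partial_c^m\mathrm{acc}(h)\Big|\le2^mW_m. \tag{24}
$$

To prove this, use $\mathsf P_h=\frac12\mathsf P_0+\frac12\mathsf P_{2h}$. Mark each sample with probability $1/2$. Draw marked samples from $\mathsf P_0$ and the others from $\mathsf P_{2h}$.

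Differentiating the product likelihood gives a sum over ordered $m$-tuples of distinct samples. In each term, those samples are uniform and the rest have law $\mathsf P_h$. This is the law of the data given that the tuple is marked. So the sum in (24) equals $2^m\mathbb E[\mathbf 1\{\text{accept}\}Q_m]$, with $Q_m$ formed from the marked samples. Conditioning on the marks, the unmarked samples and the coins proves (24).

**Two priors.** Let $m\in\{2,3\}$. Fix a smooth nonzero $\omega\ge0$, supported in $(-1,1)$, with $|\omega^{(m)}|\le1/4$. For $t\in[0,1]$, let $h=\theta z$, where the entries of $z$ are i.i.d. with density $\varrho_t=\frac12+t\omega^{(m)}$ on $[-1,1]$. Integrating by parts $m$ times gives

$$
\frac d{dt}\mathbb E_t\,\mathrm{acc}(h)=(-\theta)^m\,\mathbb E_t\sum_c\frac{\omega(z_c)}{\varrho_t(z_c)}\,\partial_c^m\mathrm{acc}(h).
$$

By (24), $|\mathbb E_1\mathrm{acc}-\mathbb E_0\mathrm{acc}|\lesssim\theta^mW_m$. On the other hand,

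$$
|\mathbb E_1I(p_h)-\mathbb E_0I(p_h)|=\theta^m\Big|\int\Phi^{(m)}(\theta z)\,\omega(z)\,dz\Big|\gtrsim\theta^m .
$$

Under either prior, $I(p_h)$ has standard deviation $O(\theta^2/\sqrt{kl})$. As $M\to\infty$, this is $o(\theta^m)$ if $m=2$, or if $m=3$ and $d>2s$.

Suppose that an estimator has MSE at most a small constant times $\theta^{2m}$. By Chebyshev's inequality, comparing it with the midpoint of the two means gives a test with $|\mathbb E_1\mathrm{acc}-\mathbb E_0\mathrm{acc}|\ge1/2$. So in these cases, for $M$ above a constant,

$$
M^{-ms}W_m\le c\quad\Longrightarrow\quad\mathcal M(N,B)^{1/2}\gtrsim M^{-ms}. \tag{25}
$$

We now obtain the five terms of (1).

**First term.** Take $M=1$ and two values of $h$ in $[c_0/2,c_0]$ at distance $c/\sqrt{\min(B,N)}$. Their MI values differ by the same order. By (24) and Theorem 5.2(a), no protocol distinguishes them with advantage $1/2$. So $\mathcal M\gtrsim1/\min(B,N)$. This also settles the theorem for bounded $B$, and we now assume that $B$ is large.

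**Second term.** It is dominated by the first unless $4s<d_Y$. In that case use a discrete model with only $l$ rows. Divide Alice's cubes into $l$ equal groups, and let her map row $i$ to a uniformly random cube of group $i$. The argument for (25) is unchanged, with $k=l$.

Take $M=\lceil C(B\log^2B)^{2/(4s+d_Y)}\rceil$. Then $\log l\le B\le l$. Theorem 5.2(d) and (25) give $\mathcal M^{1/2}\gtrsim(B\log^2B)^{-4s/(4s+d_Y)}$.

**Third term.** Take $m=2$ and $M=\lceil CN^{2/(4s+d)}\rceil$, and use Theorem 5.2(a). This bound and the first hold for every $B$. They settle the case $B>N$, since $\rho(N,N)\asymp N^{-1/2}+N^{-4s/(4s+d)}$.

For the last two terms we may assume $N\le B^{C_0}$, since otherwise they are at most $B^{-1/2}$. The choices of $M$ below then give $\lambda\lesssim\log B$.

**Fourth term.** We have $\mu=NM^{-d}+M^{-d_Y}$. By Theorem 5.2(b), the hypothesis of (25) holds with $m=2$ and

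$$
M=\Big\lceil\log^CB\cdot\max\big\{(NB)^{1/(4s+d)},\ B^{1/(4s+d_Y)}\big\}\Big\rceil .
$$

**Fifth term.** First suppose that $d\le3d_Y+12s$. Define $J$ and $G$ as in Appendix B, but with $\delta$ the largest of the first four terms. Then (6) and the first inequality of (7) hold. There are two cases.

- If $K(J/2)\le NG$, then $K(2J/3)/N^2\le G\,K(J/6)/N\le G$.
- If $l(J/2)\le G$, then $K(2J/3)/N^2\le K(J/6)\,\delta^2=2^{J(d/6-2s)}\le l(J/2)\le G$.

In both cases the fifth term is at most $\delta$, and there is nothing to prove.

If instead $d>3d_Y+12s$, then $k\ge l^2$ and $d>2s$. By Theorem 5.2(c), the hypothesis of (25) holds with $m=3$ and

$$
M=\Big\lceil\log^CB\cdot\max\big\{(N^2B)^{1/(6s+2d)},\ B^{1/(6s+2d_Y)}\big\}\Big\rceil .
$$

This gives the fifth term up to a logarithmic factor and completes the proof of Theorem 5.1. ∎
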